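# Two Spare Slots Suffice for Fast Train Movement Between Safe States

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many slots a railway state must leave free if traffic is to move quickly. Vujanic and Hill call a state *safe* when every node has one free slot, and show that this prevents deadlock. Let $C$ be the largest number of routes through a node and $D$ the length of the longest route. Between safe states, every schedule may need time $\Omega(CD/\log C)$. We prove that a second free slot brings this down to the optimal order $O(C+D)$ on every network of bounded degree. The second slot is needed only at bounded intervals along the routes. The result holds for arbitrary node capacities, with trains occupying slots before departure and after arrival. It thus gives the Leighton–Maggs–Rao routing bound without unlimited storage at origins and destinations, and with the least possible spare capacity per node. We then derive constant-factor approximation algorithms for the makespan and, when terminals have infinite capacity, for the sum of arrival times.

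## 1 Introduction

| Symbol | Meaning |
|---|---|
| $i\in I$ | Train $i$ in the set of all trains |
| $\Delta$ | Maximum degree of the network |
| $C$ | Congestion: largest number of routes containing one node |
| $D$ | Dilation: largest number of edges in a route |
| $g$ | Spacing of the nodes with two free slots |
| $\beta,\lambda,W_0,F$ | Constants depending only on $\Delta$ and $g$ |
| $H,T$ | Time spans of order $C+D$ |

*Table 1: Main notation.*

A railway controller that plans over a finite horizon must leave the trains in a position from which they can continue. Vujanic and Hill [1] ensure this by ending each plan in a safe state. From there, moving one train at a time reaches any later safe state. They note that this policy is inefficient, and list better policies, finite terminal capacities and performance guarantees as future work.

This paper asks whether the inefficiency comes from the policy or from the definition. *How many free slots per node must a state have for a fast continuation to be guaranteed?*

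The answer is two. With one free slot, moving the trains one at a time can be optimal up to a logarithmic factor. With two, the whole fleet can be moved within a constant factor of the time dictated by the busiest track and the longest route. This remains true when large yards are full apart from those two slots, so that almost every arrival must wait for a departure.

The main new ingredient is a partition of the fleet into *relays*, in which each train takes the slot vacated by the previous one. We choose the relays so that none returns to the same node too often, which allows them to run concurrently.

Section 2 reviews related work and Section 3 describes the model. Section 4 proves the main theorem, and Section 5 presents its computational consequences.

## 2 Literature Review

Work on fixed routes with finite node capacities has concentrated on feasibility. Oriolo and Russo Russo [2] give conditions under which all items can be delivered, and review the complexity of that problem. The work in [3] treats robots on given paths. Our states are feasible by [1], and the issue is the time required.

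The closest results concern packet routing. Leighton, Maggs and Rao [4] obtain schedules of length $O(C+D)$, with congestion measured on edges, using edge buffers of constant size. Scheideler [5] reduces the buffer size to two, and Rothvoß [6] gives a simpler proof of the bound in [4]. In that model, packets wait at their sources and destinations without using the buffers. Here, waiting, moving and delivered trains compete for the same slots, whatever their direction. Independent random departure times, the first step of those proofs, would overflow a nearly full yard.

Our Proposition 3 adapts the method of [6], which fixes random delays level by level while controlling conditional expectations. We extend it to walks with a limited number of repeated visits. Lower bounds for routing without buffers, related in spirit to our Example 1, appear in [7].

Finite storage at the endpoints is considered in the data migration problem of Hall et al. [8]. Their network is complete, so objects do not have to pass one another along routes. We are not aware of an earlier $O(C+D)$ bound for general fixed routes with finite storage at the endpoints.

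## 3 Railway System Description

We use the physical model of [1]. The network is a graph of maximum degree $\Delta$. Each node has a number of slots, possibly infinite. An edge is either a single track, carrying one train at a time, or a double track, carrying one in each direction.

Each train follows a given simple path, its *route*, from its origin to its destination. It holds a slot at a node from the moment it departs towards that node until it departs from it. It holds a slot at its origin from time zero, and keeps the slot at its destination. Trains that do not move are deleted together with their slots.

Every edge takes one unit of time. If travel times lie in $[1,\theta]$ instead, our schedules remain valid with each step stretched to length $\theta$.

The *makespan* is the last arrival time. Some edge lies on at least $C/\Delta$ routes, so every schedule has makespan at least

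$$\max\{D,\;C/(2\Delta)\}.\tag{1}$$

**Definition 1 (Safe state [1]).** A state is *safe* if no train is between nodes and every node has a free slot.

## 4 Fast Movement Between Safe States

We first show that safety alone does not bring the makespan close to (1).

**Example 1 (One spare slot).** Let $N\ge2$, $\ell\ge1$ and $r=\lceil16\ln N\rceil$. Take nodes $n_0,\dots,n_r$ and $r$ disjoint corridors, each a path with $\ell$ edges. Join both ends of corridor $j$ to both $n_{j-1}$ and $n_j$. All tracks are single. The nodes $n_0$ and $n_r$ have $N+2$ slots, and all others have one.

There are $N$ trains from $n_0$ to $n_r$. Each traverses all corridors in order, in directions specified by a binary string of length $r$. By Hoeffding's inequality, two random strings differ in fewer than $r/4$ places with probability at most $e^{-r/8}\le N^{-2}$. We may therefore choose strings that pairwise differ in at least $r/4$ places. The initial and final states are safe, with $\Delta=4$, $C=N$ and $D=r(\ell+2)$.

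Opposing trains cannot be in a corridor together, since they could never pass. Overtaking is also impossible. Hence the trains enter all corridors in the same order, and by averaging some corridor changes direction at least $(N-1)/4$ times. At each change, the two entries are at least $\ell+1$ time units apart. The makespan is therefore at least

$$\frac{(N-1)(\ell+1)}4\ \ge\ \frac{CD}{12r}\ =\ \Omega\!\left(\frac{CD}{\log C}\right).$$

Moving the trains one at a time takes time $CD$.

**Definition 2 (Refuge).** A *refuge* is a node with at least two free slots in both the initial and the final state. An instance has *spacing* $g$ if every route contains a refuge, and any $g$ consecutive nodes of a route include one.

In particular, two free slots at every node give spacing $1$.

**Theorem 1 (Two spare slots suffice).** *For all $\Delta$ and $g$ there is a constant $K$ with the following property. Every instance with safe initial and final states and spacing $g$ has a schedule of makespan at most $K(C+D)$. The schedule passes through a safe state at least once every $K$ time units. For fixed $\Delta$ and $g$, it can be computed in expected polynomial time.*

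The proof builds the relays (Section 4.2) and shows that a sparse timetable for them can be turned into a feasible schedule (Section 4.3). It then constructs such timetables (Sections 4.4 and 4.5).

### 4.1 Preliminaries

We use the Local Lemma in the form of Moser and Tardos [9]. Suppose finitely many events are determined by independent variables, each event has probability at most $p$, and each shares variables with at most $d$ others. If $ep(d+1)\le1$, resampling finds an outcome avoiding all of them, and the expected number of resamplings is at most linear in the number of events.

The next three lemmas are standard. The first follows Alon [10], and the third follows Beck and Fiala [11].

**Lemma 1.** *Let a graph have degree at most $d$, where $d\ge1$, and let its vertices be partitioned into groups of size at least $10d$. One can choose a vertex from each group with no two chosen vertices adjacent.*

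*Proof.* Trim the groups to size $k=\lceil10d\rceil$ and choose uniformly. Both ends of an edge are chosen with probability at most $k^{-2}$, and this event shares variables with fewer than $2kd$ others. ∎

**Lemma 2.** *Fix $A\ge1$ and let $W$ be sufficiently large. Consider a finite family of sums $Z$ determined by independent variables. Suppose each has mean at most $1$, has independent terms in $[0,AW^{-1/8}]$, and shares variables with at most $AW^5$ others. Then some outcome satisfies $Z\le\mathbb EZ+W^{-1/32}$ for all $Z$.*

*Proof.* By Bernstein's inequality, each bound fails with probability at most $\exp(-W^{1/16}/(3A))$. Apply the Local Lemma. ∎

**Lemma 3.** *Suppose each of finitely many items has a probability distribution on finitely many options. Each option is a nonnegative vector with coordinate sum at most $B$. One can choose an option for each item so that their sum exceeds its expectation by at most $B$ in every coordinate.*

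*Proof.* Let option $o$ have probability $x_o$ and vector $b_o$. Suppose $N>0$ probabilities are fractional and belong to $k$ items, so $N\ge2k$. Call coordinate $j$ critical if $\sum b_{oj}(1-x_o)>B$, where the sum is over fractional options. These sums total at most $B(N-k)$, so fewer than $N-k$ coordinates are critical.

We can therefore move the fractional probabilities, preserving the critical coordinates and the $k$ item totals, until one becomes integral. Repeat this step. After a coordinate is first noncritical, it can grow by at most $B$. ∎

**Balancing.** While some node $v$ has more arrivals than departures, choose a node $u$ with the opposite imbalance. Add a dummy train with route $(v,z,u)$, where $z$ is a new node with two slots. Dummies are deleted from the final schedule.

Now the same number $m_v$ of trains starts and ends at $v$, namely the larger of the two original numbers. Thus $v$ has at least $m_v+1$ slots, and at least $m_v+2$ if it is a refuge. The parameters $C$ and $D$ at most double, and we use their new values from now on.

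**Constants.** Two nodes are *close* if their distance in the original network is at most $2g$. A new node is close only to itself. Let $\beta=(\Delta+1)^{2g}$, which bounds the number of nodes close to any node, and let $\lambda=1/(2400g)$.

The letters $W$ and $L$ always denote powers of two. Choose a power of two $W_0\ge64$ that is large enough for the two applications of Lemma 2 below, in which $A$ is an absolute constant, and such that

$$\sum_{W\ge W_0}\bigl(32/W+2W^{-1/32}\bigr)\le\lambda/2.\tag{2}$$

Let $H$ be the least power of two with $H\ge\beta^2W_0(C+D)$. Put $T=1024H$ and $F=2gW_0$.

### 4.2 Relays

A *relay* is a sequence of trains $i_1,\dots,i_k$ with distinct destinations such that, cyclically, $i_{j+1}$ ends at the origin of $i_j$.

We describe relays by words whose symbols are nodes, called *letters*, and *blanks*, which represent idle time. The *block* of a train is its route followed by a positive number of blanks. The *word* of a sequence of trains is the concatenation of their blocks.

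A relay can visit one node many times, and this prevents random delays from spreading the traffic. Algorithm 1 avoids frequently visited nodes when it has many trains to choose from. When it has few, it inserts more blanks.

> **Algorithm 1: Partition Into Relays**
>
> Start with an empty list and all trains unused. Repeat until every train has been output.
>
> 1. Let $v$ be the origin of the last train in the list. If the list is empty, let $v$ be the destination of any unused train.
> 2. If a train in the list ends at $v$, remove it and all later trains, output them as a relay, and return to step 1.
> 3. Let $U$ be the set of unused trains ending at $v$, and let $\rho=|U|$.
> 4. For each $s=2^h$ with $h\ge1$, call a node *$s$-hot* if it occurs at least $s^{7/8}$ times among the last $s$ symbols of the list's word. Let $U_s$ consist of the trains in $U$ whose routes contain an $s$-hot node. Call $s$ *enforced* if $|U_s|\le\rho/(2h^2)$.
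> 5. Append a train of $U$ that lies in no $U_s$ with $s$ enforced. Mark it used, and give it $\lceil\sqrt{C/\rho}\,\rceil$ blanks.

**Proposition 1.** *Algorithm 1 partitions the fleet into relays such that*

*a) the trains ending at any one node have at most $3C$ blanks in total, and*

*b) any $s$ consecutive symbols of a relay's word contain each node $O(s^{7/8})$ times, with an absolute constant.*

*Proof.* Destinations in the list are distinct, so step 2 outputs relays. Each relay has as many departures as arrivals at every node. At step 3, a nonempty list has one departure from $v$ and no arrival at $v$, so balance gives $U\ne\emptyset$. Step 5 is possible because $\sum_h1/(2h^2)<1$.

The trains ending at one node receive distinct values $\rho\in\{1,\dots,C\}$. Part a) follows from $\sum_{\rho\le C}(1+\sqrt{C/\rho})\le3C$.

For part b), it suffices to take $s=2^h$ and an interval $J$ of at most $s$ symbols. Consider the list just before the relay was output. The trains preceding a train in this list are exactly those present when it was chosen.

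Fix a node $w$, and consider the trains contributing an occurrence of $w$ to $J$. Each contributes only one, since routes are simple. Set aside the first $\lceil s^{7/8}\rceil$ of these trains and the last one. The blocks of the others lie within $J$. Those with $\rho\le C/\sqrt s$ have at least $s^{1/4}$ blanks, so there are at most $s^{3/4}$ of them.

Each remaining train was chosen while $w$ was $s$-hot. Hence $s$ was not enforced, and at that moment

$$|U_s|>\frac{C}{2h^2\sqrt s}.$$

These sets $U_s$ are disjoint, because they belong to different destinations. Every train in them passes through a node that occurs at least $s^{7/8}$ times in $J$ and the preceding $s$ symbols together. There are at most $2s^{1/8}$ such nodes, so the sets contain at most $2s^{1/8}C$ trains altogether. There are therefore at most $4h^2s^{5/8}$ sets.

In total, $w$ occurs at most $s^{7/8}+2+s^{3/4}+4h^2s^{5/8}=O(s^{7/8})$ times in $J$. ∎

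**Cuts and itineraries.** To start a relay, some train must leave its origin before its destination has been vacated. A *cut* selects a train and a refuge on its route, called its *depot*, where it will wait. The depot splits the route into a first and a second *leg*. Both contain the depot, and either may consist of that node alone. An uncut train has one leg. Every relay will have at least one cut, and every train at most one.

Let $i$ be a cut train and $i'$ the next cut train in cyclic order, possibly $i$ itself. Their *itinerary* is the word consisting of the first leg of $i$, the blocks of the trains strictly between them, and the second leg of $i'$. Every leg belongs to exactly one itinerary, and:

- **(I1)** The first leg of $i_j$ precedes the last leg of $i_{j+1}$ in a common itinerary.
- **(I2)** Any $s$ consecutive symbols of an itinerary contain each node $O(s^{7/8})$ times.
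- **(I3)** Each node occurs at most $2C$ times in all itineraries together.

Property (I2) holds because an itinerary consists of two simple paths and at most two intervals of the relay's word.

**Labels.** To choose cuts, we label every position in a block with a refuge on that train's route. A letter is labeled with a nearest refuge along the route, and a blank gets the label of the destination. All positions of a dummy are labeled with its new node. By the spacing condition and Proposition 1a),

$$\text{each refuge labels at most }4\beta C\text{ positions.}\tag{3}$$

*Cutting at a position* means cutting its train with its label as the depot.

### 4.3 From Timetables to Schedules

**Definition 3 (Timetable).** A *timetable* for a set of relays consists of cuts and a real time in $[0,T)$ for each position of each itinerary, such that:

- **(T1)** Along an itinerary, successive times increase by between $1/2$ and $3/2$.
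- **(T2)** Each node occurs at most $12\lambda s$ times in any time interval of length $s\ge W_0$.
- **(T3)** The second leg of a cut train starts at least $1/2$ after its first leg ends.
- **(T4)** Distinct depots are not close. For cut trains sharing a depot, the intervals from the start of the first leg to the start of the second are at least $1$ apart.

A timetable may still place several trains in one slot. The next proposition removes these conflicts. It uses one spare slot for stopping and the other for passing.

**Proposition 2.** *Suppose a set of relays has a timetable, and every other relay is either entirely at its origins or entirely at its destinations. Then the set can be moved from its origins to its destinations in time $8F^3T$, with a safe state at least every $2F$ steps.*

*Proof.* We first choose intermediate stops. Divide the interior letters of each leg into consecutive groups of $F$, leaving fewer than $F$ at the end. Dummy legs are too short to have a group. Any $2g$ consecutive letters of a group include two close refuges, of which at most one is a depot. Each group thus has at least $W_0$ *candidates*, that is, refuges that are not depots.

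Two candidates conflict if they are the same node and their times differ by at most $5F$. By (T2), each conflicts with at most $120\lambda F=W_0/10$ others. Lemma 1 selects one candidate per group without conflicts. We call these *rests*.

The rests divide the legs into *hops*, each with at most $2F$ letters and duration less than $3F$. A hop whose first letter has time $t$ belongs to *batch* $\lfloor2t\rfloor$. By (T1) and (T3), batch numbers increase strictly along each itinerary and along each route.

All letters of one batch lie in a time interval of length $4F$. By (T2), each node lies on at most $48\lambda F\le F$ hops of the batch. Greedy coloring therefore divides the batch into at most $2F^2$ classes of node-disjoint hops. We execute the batches in order, one class at a time, allowing $2F$ steps per class. There are $2T$ batches, so this takes time at most $8F^3T$.

From a safe state, node-disjoint hops can run simultaneously, since each finds a free slot at every node it enters. It remains to show that the state after each class is safe. Call a train *waiting* if none of its hops has been executed, *arrived* if all have, and *stopped* otherwise.

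Fix a node $v$. Exactly $m_v$ relays have a train ending at $v$, and each of them has exactly one train starting there. By (I1), the former cannot have arrived while the latter is waiting. Counting also the relays that are not being moved, $v$ holds at most $m_v$ trains that are not stopped.

A stopped train is at a depot or a rest, and no node is both. By (T4), a depot holds at most one stopped train. A rest with time $t$ is occupied only within batches $\lfloor2(t-3F)\rfloor$ to $\lfloor2t\rfloor$. These ranges are disjoint for rests at the same node, since their times differ by more than $5F$.

Thus a refuge holds at most $m_v+1$ trains, and any other node at most $m_v$. The state is safe. ∎

### 4.4 Spreading the Visits in Time

We next show that it is enough to control traffic at a coarse time scale, which may differ between itineraries. Write $\omega[x]$ for the symbol at position $x\ge0$ of itinerary $\omega$.

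**Proposition 3.** *Give each itinerary $\omega$ in some set an integer release time $a_\omega$ and a scale $L_\omega\ge W_0$. Suppose that, for every node $v$ and integer $t$,*

$$\sum_\omega\frac1{L_\omega}\,\#\{x:\ \omega[x]=v,\ |a_\omega+x-t|\le2L_\omega\}\le\lambda.\tag{4}$$

*Then there are times $\tau_\omega(x)\in[a_\omega+x,\ a_\omega+x+2L_\omega)$ satisfying (T1) and (T2).*

*Proof.* For each $\omega$ and each *level* $W$ with $W_0\le W\le L_\omega$, define a random function $f_{\omega,W}$. Its values at the multiples of $W^2$ are independent and uniform on $\{0,\dots,W-1\}$, and it is linear in between. Put

$$\tau_\omega(x)=a_\omega+x+\sum_W f_{\omega,W}(x).$$

The slope of $f_{\omega,W}$ is less than $1/W$ in absolute value. Hence (T1) and the stated range hold for every outcome.

In $f_{\omega,W}(x)$, one variable has coefficient at least $1/2$. So if level $W$ is still random, then whatever the values at the other levels,

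$$\Pr\bigl[\tau_\omega(x)\in[t,t+1)\bigr]\le2/W.\tag{5}$$

Let $Y(v,t)$ be the expected number of occurrences of $v$ with time in $[t,t+1)$, conditioned on the levels fixed so far. Initially $Y\le2\lambda$, by (4) and (5). We fix the levels from the largest down to $2W_0$, and claim that level $W$ can be fixed while increasing each $Y(v,t)$ by at most $2W^{-1/32}$. By (2), this maintains $Y\le3\lambda<1$.

To prove the claim, divide each itinerary of scale at least $W$ into pieces $[kW^2,(k+1)W^2)$. Other itineraries are unaffected by this level. Once level $W$ is fixed, the remaining displacement is less than $W$. The positions of a piece that can still fall in $[t,t+1)$ then lie among $2W+3$ consecutive positions. By (I2), only $O(W^{7/8})$ of them carry $v$. By (5) at level $W/2$, the piece contributes $O(W^{-1/8})$ to the new value of $Y(v,t)$.

This contribution depends only on the two level-$W$ variables at the ends of the piece. The pieces with even $k$ therefore give a sum of independent terms, and so do those with odd $k$. Both sums have mean at most $1$.

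We now bound the dependencies. Before level $W$ is fixed, each time is confined to a known interval of length $2W$. An occurrence of $v$ that can fall in $[t,t+1)$ is thus certain to fall in $[t-2W,t+2W+1)$. Since $Y\le1$, there are at most $4W+1$ such occurrences, so each sum involves $O(W)$ variables. Each variable affects $O(W^2)$ positions, and each position affects $O(W)$ sums. A sum therefore shares variables with $O(W^4)$ others, and Lemma 2 proves the claim.

Finally, fix level $W_0$ arbitrarily. An occurrence that now falls in an interval of length $s\ge W_0$ was previously certain to fall within $W_0$ of that interval. There are at most $3\lambda(s+2W_0+2)\le12\lambda s$ such occurrences of each node, which is (T2). ∎

### 4.5 Choosing Depots and Release Times

Call a relay *long* if its word has at least $10H$ symbols, and *short* otherwise. Long relays can be given private depots, whereas short relays must share them.

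**Proposition 4.** *The set of long relays has a timetable.*

*Proof.* A block has at most $D+1+C\le H$ symbols. Divide each long word greedily into *arcs* of whole blocks, with lengths in $[4H,5H)$. There are at least two. Merge the remainder into the last arc, and merge the last two arcs if their number is odd. This gives an even number of arcs with lengths in $[4H,14H)$.

We cut at one position in every second arc. Two positions conflict if their labels are close. By (3), each position conflicts with at most $4\beta^2C$ others. Since $4H\ge40\beta^2C$, Lemma 1 gives cuts whose depots are distinct and not close. This is (T4).

Give every itinerary release time $0$ and scale $H$. By (I3), the left side of (4) is at most $2C/H\le\lambda$, so Proposition 3 gives (T1) and (T2). An itinerary has at most $42H$ symbols, so all times are less than $44H<T$.

A first leg begins its itinerary, so it ends before time $D+2H\le3H$. A second leg is preceded by a whole uncut arc, so it starts at time $4H$ or later. This is (T3). ∎

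**Proposition 5.** *The short relays can be partitioned into at most $\beta$ sets, each of which has a timetable.*

*Proof.* Give a short relay whose word has $n$ symbols the least scale $L\ge\max\{n,W_0\}$. Then $L\le16H$ and $L\le W_0n$. The relay will have one cut, and hence one itinerary, with at most $n$ symbols. It will reserve its depot for $4L$ time units.

*Depots.* Suppose each relay is cut at a uniformly random position. By (3), the expected total reservation of a refuge is at most $4W_0\cdot4\beta C\le16H$. Lemma 3 with $B=64H$ gives cuts such that

$$\text{each depot is reserved for at most }80H\le T/8\text{ time units.}\tag{6}$$

Color the depots with $\beta$ colors so that distinct close depots have different colors. Partition the relays by the color of their depot, and fix one color for the rest of the proof.

We process the scales $L$ in decreasing order. Divide $[0,T)$ into half-open *periods* of length $4L$. Each relay of scale $L$ will receive a period that is *free* for its depot, meaning disjoint from those already assigned at that depot. Since scales are powers of two, a period that is not free is contained in one already assigned.

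Group the periods into $M$ consecutive *epochs* of length $\min\{L^2,T\}$, each with $q$ periods. Then $Mq=T/(4L)$ and $q\ge16$. If $M>1$, then $q=L/4$. Let $C_L(v)$ be the number of occurrences of $v$ in the itineraries of scale $L$.

*Epochs.* An epoch is *open* for a depot if at least half its periods are free. By (6), at least half the epochs are open. Give each relay the uniform distribution on the epochs open for its depot.

Apply Lemma 3 with two kinds of coordinates. For each node and epoch, one coordinate counts occurrences of the node. For each depot and epoch, another counts its relays, each with weight $L$. Thus $B=2L$.

By (6), a depot has at most $Mq/8$ relays of scale $L$. After rounding, at most $q/4+2\le q/2$ of them are in any one epoch. Each epoch also contains at most

$$2C_L(v)/M+2L\tag{7}$$

occurrences of $v$. The term $2L$ can be omitted when $M=1$, since there is then nothing to round.

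*Periods.* Independently for each depot and epoch, assign its relays to distinct free periods uniformly at random. A relay receives any given period with probability at most $2/q$. Let $Z(v,\pi)$ be the number of occurrences of $v$ in the itineraries of scale $L$ assigned to period $\pi$, divided by $L$. By (7),

$$\mathbb EZ(v,\pi)\le16C_L(v)/T+16/L\le1.$$

Each depot places at most one relay in $\pi$. By (I2), $Z(v,\pi)$ is therefore a sum of independent terms of size $O(L^{-1/8})$.

The bound (7) is $O(L^2)$, because $C/M\le T/M\le L^2$. So $Z(v,\pi)$ involves $O(L^2)$ of the random assignments. Each assignment affects at most $q$ periods and $qL$ nodes. Each sum thus shares variables with $O(L^5)$ others, and Lemma 2 gives

$$Z(v,\pi)\le16C_L(v)/T+16/L+L^{-1/32}\quad\text{for all }v,\pi.$$

*Times.* Once all scales are processed, release each itinerary at the start of its period. The interval $[t-2L,t+2L]$ meets at most two periods of scale $L$. By (I3) and (2), the left side of (4) is at most

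$$2\sum_L\left(\frac{16C_L(v)}T+\frac{16}L+L^{-1/32}\right)\le\frac{64C}T+\frac\lambda2\le\lambda.$$

Proposition 3 gives (T1) and (T2). Both legs of a cut train lie in the same itinerary, so (T3) holds. Each itinerary stays within the first $3L$ units of its period, and the periods assigned at one depot are disjoint. Together with the coloring, this gives (T4). ∎

*Proof of Theorem 1.* Balance the instance and run Algorithm 1. Propositions 4 and 5 divide the relays into at most $\beta+1$ sets with timetables. Move these sets one after another by Proposition 2, and delete the dummies. The makespan is at most $8(\beta+1)F^3T=O(C+D)$, and a safe state occurs at least every $2F$ steps.

Every application of Lemmas 1–3 has polynomial size. The conditional expectations in Proposition 3 can be computed exactly by convolution, since all times are multiples of $1/L_\omega^2$ in a range of polynomial length. The expected running time is therefore polynomial. ∎

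**Remark 1 (Unbounded degree).** With three free slots at every node in both states, the theorem holds on all networks with an absolute constant $K$. Take $g=\beta=1$, let "close" mean equal, and give the new nodes three slots. Every letter is its own label, so (3) holds. In Proposition 2, let all letters of a group be candidates. A node then holds at most two stopped trains, one using it as a depot and one as a rest, and the third slot stays free. The rest of the proof is unchanged.

## 5 Computational Consequences

### 5.1 Makespan and Replanning

By (1), Theorem 1 approximates the minimum makespan within the factor $K(2\Delta+1)$. This factor does not depend on the size of the network, the size of the fleet or the node capacities.

The schedule also suits the receding horizon scheme of [1]. When the spacing condition holds, it can replace the sequential policy used there to extend a plan between safe states. If it is interrupted, it reaches a safe state within a bounded number of steps, and planning can restart from there.

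### 5.2 Sum of Arrival Times

The objective in [1] is the sum of arrival times, and terminals are assumed to have infinite capacity. The standard interval-indexed method [12] carries our guarantee over to that setting.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose all destinations have infinite capacity. For fixed $\Delta$ and $g$, the minimum sum of arrival times can be approximated within a constant factor in expected polynomial time.*

*Proof.* Moving the trains one at a time shows that the optimum satisfies $\mathrm{OPT}\le|I|^2D$. Let $k$ range from $0$ to $\lceil\log_2(|I|^2D)\rceil$. Minimize $\sum_{i,k}2^kx_{ik}$ over $x\ge0$ subject to:

- $\sum_kx_{ik}=1$ for each train $i$;
- $x_{ik}=0$ if route $i$ has more than $2^k$ edges;
- $\sum_{i\text{ uses }e}\sum_{j\le k}x_{ij}\le2^{k+1}$ for each edge $e$ and each $k$.

Rounding optimal arrival times up to powers of two gives a solution of value at most $2\,\mathrm{OPT}$.

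Solve this linear program, and put train $i$ in the first group $k(i)$ with $\sum_{j\le k(i)}x_{ij}\ge1/2$. Then $2^{k(i)}\le2\sum_k2^kx_{ik}$. Group $k$ has dilation at most $2^k$ and congestion at most $\Delta2^{k+2}$.

Move the groups in increasing order. Completing a group only removes trains from nodes of finite capacity, so safety and spacing are preserved. By Theorem 1, group $k$ finishes by time $O(2^k)$. The sum of arrival times is therefore $O(\sum_i2^{k(i)})=O(\mathrm{OPT})$. ∎

## 6 Conclusions

This paper determined the spare capacity needed to guarantee fast movement between railway states on networks of bounded degree. One free slot per node prevents deadlock but can force nearly sequential operation. A second free slot at bounded intervals gives makespan $\Theta(C+D)$, even when origins and destinations are otherwise full.

The constants produced by the proof are very large, and we have not tested the construction numerically. Finding a simple dispatching rule with a comparable guarantee remains open. We also do not know whether two free slots give a constant independent of the degree, as three do, or whether Theorem 2 extends to terminals of finite capacity.
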